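# Local minimizers of the strain criterion with randomly missing distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical multidimensional scaling extends to incomplete data by minimizing the strain criterion over the missing dissimilarities. This nonconvex problem has been observed to have few nonglobal minimizers. We prove that it has none when the measured pairs are random. Let $n$ points be drawn independently from a compactly supported distribution on $\mathbb R^p$ that gives every hyperplane mass zero. Let each distance be measured independently with probability at least $(1+\varepsilon)(\log n)/n$, and let the missing entries vary without constraints. For each fixed target dimension $q\ge p$, with probability tending to one, the true matrix of squared distances is the only local minimizer of the strain, and its only second-order stationary point. No penalty term or extra dimension is needed, and the sampling rate is sharp. For $q=p$ and measurements with bounded errors, every local minimizer is accurate to within a constant multiple of the noise level. By contrast, for some such distributions the s-stress in $\mathbb R^p$ has at least a constant times $n$ nonglobal minimizers on the same data.

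*Keywords:* Classical multidimensional scaling; Distance matrix completion; Distance geometry; Nonglobal minimizers; Random graphs

## 1. Introduction

Multidimensional scaling (MDS) recovers a configuration of points from information about the distances between them. When all the distances are known, the classical method of Torgerson (1952) and Gower (1966) needs only one spectral decomposition. When most are missing, as in molecular conformation and sensor localization, one usually minimizes a nonconvex function. The central question is then whether a local search can be trapped.

Let $e=(1,\dots,1)^T\in\mathbb R^n$, $P=I-ee^T/n$ and $\tau(\Delta)=-\frac12P\Delta P$. Let $F_q(B)$ be the squared Frobenius distance from $B$ to the positive semidefinite matrices of rank at most $q$. The *strain criterion* of a hollow symmetric matrix $\Delta=(\delta_{ij})$ is $F_q\circ\tau(\Delta)$. A *classical configuration* of $\Delta$ is an $n\times q$ matrix $X$ for which $XX^T$ attains this distance. It satisfies $X^Te=0$.

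Suppose that squared distances have been measured along the edges of a graph $G$. Let $\mathcal D$ be the affine space of hollow symmetric matrices that agree with the measurements. We study the problem

$$\text{minimize } F_q\circ\tau(\Delta)\quad\text{subject to }\Delta\in\mathcal D. \tag{1}$$

Trosset (2000, 2002) developed this approach, allowing bounds on the entries as well. He observed that it seems to produce fewer nonglobal minimizers than fitting coordinates directly. Lewis and Trosset (2006) computed the spectrum of the Hessian of the strain and traced its negative eigenvalues to the surplus positive eigenvalues of $\tau(\Delta)$. They left open what this nonconvexity implies, in particular for the practice of solving a problem in $\mathbb R^p$ by working in a higher dimension.

Rigorous work on nonglobal minimizers has concentrated on the *s-stress*, the sum of squared errors in the squared distances. It can have nonglobal minimizers in the true dimension $p$ even if no distance is missing (Song et al., 2025; Criscitiello et al., 2026). With complete data they disappear in dimension $2(p+1)$ (Criscitiello, 2026), and in fact in dimension $p+1$ (Yan and Zhao, 2026). Criscitiello (2026) also reports a guarantee for isotropic random points with $k$ missing distances, in dimension of order $(1+k^3)(p+\log n)$.

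For randomly sampled pairs, generic configurations become identifiable at sampling rate $(1+o(1))(\log n)/n$ (Lew et al., 2023). Recovery at higher rates has been proved for semidefinite programming (Tasissa and Lai, 2019) and for local methods with a spectral starting point (Smith et al., 2025). For ordinary matrix completion, Ge et al. (2016, 2017) exclude nonglobal minimizers after adding a penalty on large rows.

Our purpose is to determine all the local minimizers of (1) when $G$ is random. We assume that the true points are bounded and do not concentrate near a hyperplane. Theorem 5.1 then says that, for every fixed $q\ge p$ and with probability tending to one, exact data leave only the true solution. For independent points this holds as soon as the sampling rate exceeds, by a factor $1+\varepsilon$, the rate at which the solution becomes unique (Corollary 5.1). For $q=p$ the theorem also bounds the error of every local minimizer when the data are inexact. Section 6 shows that the s-stress can behave quite differently on the same data.

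The main obstacle is that nothing in (1) visibly prevents a few points from moving far away, where a sparse sample says little about them. Our main tool, Lemma 4.2, shows that stationarity alone keeps the residual from concentrating on a small set of points. The Procrustes direction used in Section 5.2 comes from Ge et al. (2017). Comparing sampled and complete sums through a spectral norm follows Bhojanapalli and Jain (2014) and Chen and Li (2019).

## 2. Some properties of the measurement graph

Fix integers $q\ge p\ge1$ and numbers $\zeta\in(0,1]$, $\beta\in[0,1)$, $\varepsilon>0$ and $b>0$. We make the following assumptions.

- **(A1)** The points $y_1,\dots,y_n\in\mathbb R^p$ sum to zero and have diameter at most 1. No hyperplane has more than $\beta n$ of them within distance $\zeta$.
- **(A2)** Each pair is an edge of $G$ independently with probability $\rho$, where $d=n\rho\ge(1+\varepsilon)(\log n)/(1-\beta)$.

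Let $Y$ have rows $y_i$, and let $\Delta^*=(|y_i-y_j|^2)$. Define the symmetric noise matrix $N$ by $N_{ij}=\frac12(\delta_{ij}-\delta^*_{ij})$ on the edges of $G$, with all other entries zero. The noise may depend on $G$.

- **(A3)** Every row of $N$ satisfies $|N_i|^2\le bd$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the fixed parameters. Throughout, $n$ is large, and hence so is $d$.

Let $\Omega$ consist of the ordered pairs $(i,j)$ for which $i=j$ or $\{i,j\}$ is an edge. Let $A$ be the indicator matrix of $\Omega$, and put $\tilde A=A-\rho ee^T$. For a matrix $M$, let $M_\Omega$ be $M$ with its entries outside $\Omega$ set to zero. Define

$$\Gamma(i)=\{j:A_{ij}=1\},\qquad \Gamma(T)=\bigcup_{i\in T}\Gamma(i),\qquad a(S,T)=1_S^TA1_T,\qquad K=\log^3d .$$

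Finally, let $\hat Y$ have rows $\hat y_i=(y_i,-1)\in\mathbb R^{p+1}$.

**Lemma 2.1.** *There is a constant $\kappa>0$ such that the following hold with probability tending to one.*

- **(G1)** $|\Gamma(i)|\le5d$ *for all $i$.*
- **(G2)** $\|\tilde A\|_{\rm op}\lesssim\sqrt d$.
- **(G3)** $M_i=\sum_{j\in\Gamma(i)}\hat y_j\hat y_j^T\succeq\kappa dI$ *for all $i$.*
- **(G4)** $\big|a(S,T)-\rho|S||T|\big|\le\rho|S||T|/\log d+K(|S|+|T|)$ *for all $S,T$.*
- **(G5)** $a(\Gamma(T),S)\le12\rho d|S||T|+2K(|S|+|T|)$ *for all disjoint $S,T$.*

*Proof.* Property (G1) follows from Chernoff's bound. For $n\rho\ge\log n$, the adjacency matrix is within $O(\sqrt{n\rho})$ of its mean in spectral norm with probability tending to one (Lei and Rinaldo, 2015, Theorem 5.2; see also Feige and Ofek, 2005). This gives (G2).

For (G3), let $\xi=(u,t)$ be a unit vector. At least $(1-\beta)n$ indices $j$ satisfy $|\langle\xi,\hat y_j\rangle|>\zeta/4$. This follows from (A1) if $|u|\ge1/4$, and otherwise every index qualifies. The number of such indices in $\Gamma(i)$ dominates a binomial variable with mean at least $(1-\beta)d\ge(1+\varepsilon)\log n$. It falls below $x(1-\beta)d$ with probability at most $n^{-(1+\varepsilon)(1-x+x\log x)}$, which is $o(1/n)$ for a small fixed $x>0$. Take a union bound over $i$ and over a $\zeta/16$-net of unit vectors. Passing from the net to any unit vector changes $\langle\xi,\hat y_j\rangle$ by less than $\zeta/8$, so (G3) follows.

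For the last two properties, attach a count $\xi$ to each pair $(S,T)$.

- For (G4), count the pairs in $S\times T$ that are edges.
- For (G5), condition on the edges that meet $T$, and count the pairs in $(\Gamma(T)\setminus T)\times S$ that are edges. Set $\xi=0$ if $|\Gamma(T)|>5d|T|$.

In either case $\xi$ is a sum of independent variables in $[0,2]$. With $s=\max(|S|,|T|)$, its mean satisfies $\bar\xi\le5d^2s^2/n$. There are at most $(3n/s)^{2s}$ pairs with a given $s$. We claim that, with probability tending to one, all pairs satisfy

$$|\xi-\bar\xi|\le\bar\xi/\log d+Ks/2 .$$

If $s\ge n/d^4$, Bernstein's inequality bounds the failure probability by $2\exp(-s\log^2d/12)$, and there are at most $\exp(10s\log d)$ pairs. If $s<n/d^4$, then $\bar\xi\le5s(s/n)^{1/2}\le s$, so only the upper tail matters. Chernoff's bound gives

$$\Pr(\xi\ge Ks/2)\le(6\bar\xi/Ks)^{Ks/4}\le(s/n)^{Ks/8}.$$

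In both ranges the union bound tends to zero, which proves the claim.

The claim gives (G4), because the diagonal of $A$ contributes at most $s$. It gives (G5) because, under (G1), $a(\Gamma(T),S)\le a(T,S)+\xi+|S|$ and $\bar\xi\le5\rho d|S||T|$. ∎

From now on we assume (G1)–(G5). The proof of Theorem 5.1 uses no further randomness.

Summing (G3) over $i$ gives $\hat Y^T\hat Y\succeq(\kappa n/5)I$. The absolute row sums of $\tilde A$ are at most $6d$. Hence (G2) and Riesz–Thorin interpolation give, for vectors $f_j$ of any fixed dimension,

$$\sum_i\Big|\sum_j\tilde A_{ij}f_j\Big|^2\lesssim d\sum_j|f_j|^2,\qquad \sum_i\Big|\sum_j\tilde A_{ij}f_j\Big|^4\lesssim d^3\sum_j|f_j|^4. \tag{2}$$

Integrating (G4) over the level sets of the positive and negative parts of $f,f'\in\mathbb R^n$ gives

$$|f^T\tilde Af'|\le\frac{\rho\|f\|_1\|f'\|_1}{\log d}+2K\big(\|f\|_1\|f'\|_\infty+\|f\|_\infty\|f'\|_1\big). \tag{3}$$

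Similarly, if $f\ge0$ vanishes on $T$, then (G5) gives

$$1_{\Gamma(T)}^TAf\le12\rho d|T|\,\|f\|_1+2K\big(\|f\|_1+|T|\,\|f\|_\infty\big). \tag{4}$$

## 3. Stationarity of the strain criterion

The strain is not everywhere differentiable. We therefore call $\Delta\in\mathcal D$ *second-order stationary* if

$$F_q\circ\tau(\Delta')\ge F_q\circ\tau(\Delta)-o(\|\Delta'-\Delta\|^2)\quad\text{as }\Delta'\to\Delta\text{ in }\mathcal D.$$

Every local minimizer has this property. So does every point of twice differentiability at which the gradient along $\mathcal D$ vanishes and the Hessian along $\mathcal D$ is positive semidefinite.

For $X\in\mathbb R^{n\times q}$ and a vector of *offsets* $c\in\mathbb R^n$, put

$$Z=XX^T-YY^T,\qquad Q=(Z-ce^T-ec^T)_\Omega,\qquad R=Q+N.$$

**Lemma 3.1.** *Let $\Delta$ be second-order stationary, with classical configuration $X$. Then there is a vector $c$ for which $F_q\circ\tau(\Delta)=\|R\|^2$,*

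$$Re=0,\qquad RX=0, \tag{5}$$

*and, for all $\dot X$ and $\dot c$,*

$$\big\|(X\dot X^T+\dot XX^T-\dot ce^T-e\dot c^T)_\Omega\big\|^2+2\langle R,\dot X\dot X^T\rangle\ge0. \tag{6}$$

*Proof.* Let
$$\Psi(\Delta,X,c)=\|Z+\tfrac12(\Delta-\Delta^*)-ce^T-ec^T\|^2.$$
Minimizing over $c$ doubly centers the matrix inside the norm. Since $\tau(\Delta^*)=YY^T$, the minimum is $\|PXX^TP-\tau(\Delta)\|^2$. Thus $\Psi\ge F_q\circ\tau$, with equality at the given $\Delta$ and $X$ for a suitable $c$.

It follows that the gradient of $\Psi(\cdot,X,c)$ along $\mathcal D$ vanishes at $\Delta$. This says that the matrix inside the norm vanishes outside $\Omega$.

For any $(X',c')$, let $\Delta(X',c')$ be the unique member of $\mathcal D$ with this vanishing property. It depends polynomially on $(X',c')$, and $\Delta(X,c)=\Delta$. Hence

$$\|R(X',c')\|^2\ge F_q\circ\tau(\Delta(X',c'))\ge\|R(X,c)\|^2-o(\|X'-X\|^2+|c'-c|^2).$$

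Expanding the left side to second order gives (5) and (6). ∎

Let $Y_0=[\,Y\ \ 0\,]\in\mathbb R^{n\times q}$. Call $X$ *aligned* if $X^Te=0$ and $X^TY_0$ is symmetric. For aligned $X$, write

$$W=X-Y_0=[\,V\ \ U\,],$$

where $V$ has $p$ columns. Then $W^Te=0$, $Y^TU=0$, and $Y^TV$ is symmetric. Let $w_i$ and $v_i$ be the rows of $W$ and $V$, and let $\Sigma$ have rows $\sigma_i=(v_i,c_i)$. In this notation,

$$Q=(\hat Y\Sigma^T+\Sigma\hat Y^T+WW^T)_\Omega,\qquad Q_{ii}=|w_i|^2+2\langle\hat y_i,\sigma_i\rangle. \tag{7}$$

We measure the error by

$$E=\|Q\|^2,\qquad m=\|W\|^2,\qquad m_V=\|V\|^2,\qquad m_4=\sum_i|w_i|^4 .$$

Note that $m_V\le m$ and $m^2\le nm_4$.

## 4. The residual of the strain criterion

We proceed in two steps. First we bound the displacements and offsets in terms of the residual. Then we use (5) to show that the residual is spread over many points.

### 4.1. Displacements and offsets

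The first step does not require stationarity.

**Lemma 4.1.** *Let $X$ be aligned and let $c$ be arbitrary. There are nonnegative vectors $h$ and $g$ with*

$$|\sigma_i|\le|w_i|h_i+g_i,\qquad \sum h_i^2\lesssim\frac md,\qquad\sum h_i^4\lesssim\frac{m_4}d,\qquad\sum g_i^2\lesssim\frac Ed+\frac{m_V^2}n. \tag{8}$$

*Moreover,*

$$m_4+\|\Sigma\|^2\lesssim E+m_V^2/n,\qquad m\lesssim n+\sqrt{nE}. \tag{9}$$

*There is a constant $\alpha_0\in(0,1]$ such that $m\le\alpha_0n$ implies*

$$m_V\lesssim\min\big(\sqrt{Em/d},\ E/\sqrt d\,\big),\qquad m_4\lesssim E. \tag{10}$$

*Proof.* Let $M=\hat Y^T\hat Y=\operatorname{diag}(Y^TY,n)$, and put

$$\Theta=\hat Y^T\Sigma=\begin{pmatrix}Y^TV&Y^Tc\\0&-e^Tc\end{pmatrix},\qquad \Xi=\hat Y^TW=\begin{pmatrix}Y^TV&0\\0&0\end{pmatrix}.$$

By (7) and (G2),

$$\hat Y^TQ\hat Y=\rho(M\Theta^T+\Theta M+\Xi\Xi^T)+O\big(\sqrt d(\sqrt n\|\Sigma\|+m)\big). \tag{11}$$

The left side is $O(\sqrt{ndE})$ by (G1), and $\|\Xi\|^2\le nm_V$. Because $Y^TV$ is symmetric and $M\succeq(\kappa n/5)I$, inspection of the blocks gives $\|M\Theta^T+\Theta M\|\gtrsim n\|\Theta\|$. Therefore

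$$\frac{\|\Theta\|^2}n\lesssim\frac Ed+\frac{m_V^2}n+\frac{\|\Sigma\|^2+m_4}d. \tag{12}$$

Computing row $i$ of $Q\hat Y$ from (7), we find

$$M_i\sigma_i=-\Big(\sum_j\tilde A_{ij}\hat y_jw_j^T\Big)w_i+\Big[(Q\hat Y)_i-\Big(\sum_j\tilde A_{ij}\hat y_j\sigma_j^T\Big)\hat y_i-\rho\Theta\hat y_i-\rho\Xi w_i\Big].$$

Let $\kappa dh_i$ be the norm of the first matrix in parentheses, and let $\kappa dg_i$ be the norm of the bracket. The first three claims in (8) follow from (G3) and (2).

We have $|(Q\hat Y)_i|^2\lesssim d|Q_i|^2$ and $|\Xi w_i|\le\|\Xi\||v_i|$. Together with (2) and (12), these bound $\sum g_i^2$ by a constant times the right side of (12). Also,

$$\|\Sigma\|^2\lesssim m_4/\sqrt d+\sum g_i^2,\qquad m_4\lesssim E+\|\Sigma\|^2, \tag{13}$$

by Cauchy–Schwarz and (7), respectively. Absorbing the terms that carry negative powers of $d$ proves the first claim in (9), and then the last claim in (8).

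The bottom right entry of (11) now gives $|e^Tc|\lesssim(\sqrt{nE}+m)/\sqrt d$. We also have

$$\operatorname{trace}Q=m+2\langle Y,V\rangle-2e^Tc,\qquad|\operatorname{trace}Q|\le\sqrt{nE},\qquad|\langle Y,V\rangle|\le\sqrt{nm}.$$

These yield the second claim in (9).

Finally, (8) and (9) give

$$m_V\le\sum|w_i|^2h_i+\sum|v_i|g_i\lesssim\sqrt{Em/d}+m_V\sqrt{m/n}.$$

For small $m/n$ the last term can be absorbed. Then $m_V^2/n\lesssim E/d$, and the rest of (10) follows from (8), (9) and (13). ∎

### 4.2. The residual on small sets

Put $r_i=|Q_i|^2+|\sigma_i|^2$ and $r(S)=\sum_{i\in S}r_i$. By (7),

$$|w_i|^4\lesssim r_i. \tag{14}$$

Let $\eta=0.01$.

**Lemma 4.2.** *Let $X$ be aligned, and suppose that (5) holds. Let $E_*>0$ and $H>0$ satisfy*

$$E+\rho m_V^2\lesssim E_*,\qquad H^2\ge\max(d,\rho E_*),\qquad\max_i|N_i|^2\lesssim H^2/\sqrt d.$$

*Then every set $S$ satisfies*

$$r(S)\lesssim d^{-\eta}\big(H^2E_*^2|S|\big)^{1/3}+d^{-0.49}E_*. \tag{15}$$

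The idea is that stationarity bounds each row of $R$ by the values of $\sigma_j$ at the neighboring points. A large offset $c_j$ spoils this bound, but it cancels when the rows of *all* the neighbors of $j$ are added. We therefore enlarge $S$ by the neighborhoods of the worst points. This leads to a recursion in the size of $S$.

*Proof.* Put $B=H^2/\sqrt d\ge1$. Lemma 4.1 and (13) give

$$\sum r_i\lesssim E_*,\qquad\sum h_i^4+\sum g_i^2\lesssim E_*/d,\qquad\|\Sigma\|^2\lesssim E_*/\sqrt d,\qquad\rho\|\Sigma\|^2\lesssim B.$$

For real $k\ge0$, define

$$\Phi(k)=\max\Big\{\sum\omega_ir_i:\ 0\le\omega_i\le1,\ \sum\omega_i\le k\Big\}.$$

At integers this equals $\max_{|S|\le k}r(S)$, and it is linear between consecutive integers.

*Step 1: the worst points.* Fix $l>0$. Let $T$ index the $\min(\lfloor l\rfloor,n)$ largest values of $|\sigma_j|$. Let $f_j=|\sigma_j|^2$ for $j\notin T$, and let $f_j=0$ for $j\in T$. If $l<n$, give weight $\omega_j=1$ to the indices in $T$ and weight $l-\lfloor l\rfloor$ to the next largest. Then (8), (14) and Cauchy–Schwarz give

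$$l\,\|f\|_\infty\le\sum\omega_j|\sigma_j|^2\lesssim\sqrt{\Phi(l)E_*/d}+E_*/d. \tag{16}$$

If $l\ge n$, then $f=0$ and the same bound holds.

*Step 2: summing rows.* For $j\in\Gamma(i)$,

$$R_{ij}=\big(\langle w_i,x_j\rangle-c_i\big)+\langle\hat y_i,\sigma_j\rangle+N_{ij}.$$

Multiply by $R_{ij}$ and sum over $j$. By (5) the first term drops out, leaving

$$|R_i|^2=\sum_jR_{ij}\big(\langle\hat y_i,\sigma_j\rangle+N_{ij}\big).$$

Now sum over $i\in J=S\cup\Gamma(T)$. If $j\in T$, then $J$ contains the support of column $j$ of $R$, and that column sums to zero. Hence

$$\sum_{i\in J}R_{ij}\langle\hat y_i,\sigma_j\rangle=\sum_iR_{ij}\langle y_i,v_j\rangle\lesssim\sqrt d\,|R_j||v_j|\lesssim\sqrt d\,(r_j^{3/4}+B).$$

The last step uses $|R_j|\lesssim r_j^{1/2}+B^{1/2}$ and $|v_j|\lesssim r_j^{1/4}$. Apply Hölder's inequality to the sum over $j\in T$, and Cauchy–Schwarz to the remaining terms. This gives

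$$\sum_{i\in J}|R_i|^2\lesssim1_J^TAf+B(|S|+dl)+\sqrt d\,l^{1/4}\Phi(l)^{3/4}.$$

Since $|T|\,\|f\|_\infty\le\|\Sigma\|^2$, inequalities (3) and (4) give

$$1_J^TAf\le1_S^TAf+1_{\Gamma(T)}^TAf\lesssim B(|S|+dl)+K\|\Sigma\|^2+K|S|\,\|f\|_\infty.$$

Moreover, $r(S)\lesssim\sum_{i\in J}|R_i|^2+B|S|+\|\Sigma\|^2$. The resulting bound on $r(S)$ is affine in $|S|$, so it extends to $\Phi$. Using (16), we obtain, for all $k,l>0$,

$$\Phi(k)\lesssim\frac{KE_*}{\sqrt d}+\frac{Kk}l\Big(\sqrt{\frac{\Phi(l)E_*}d}+\frac{E_*}d\Big)+B(k+dl)+\sqrt d\,l^{1/4}\Phi(l)^{3/4}.$$

*Step 3: solving the recursion.* Put $\phi(z)=\Phi(d^{-z}E_*/H^2)/E_*$. This function is nonincreasing and is $O(1)$. Because $H^2\ge d$, the recursion implies, for all real $z$ and $z'$,

$$\phi(z)\lesssim Kd^{-1/2}+Kd^{z'-z-1/2}\big(\phi(z')^{1/2}+d^{-1/2}\big)+d^{-1/2-z}+d^{1/2-z'}+d^{(1-z')/4}\phi(z')^{3/4}. \tag{17}$$

Taking $z=z'=1.5$ gives $\phi(1.5)\lesssim Kd^{-1/2}$. We claim that

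$$\phi(z)\lesssim d^{-z/3-\eta}\qquad\text{for all }z\le1.45. \tag{18}$$

For $z\le-0.03$ this follows from $\phi=O(1)$. For $1.2\le z\le1.45$, take $z'=1.5$ in (17). The result is $\phi(z)\lesssim K^2(d^{-1/2}+d^{3/4-z})$, which implies (18).

For $-0.03<z<1.2$, take $z'=0.55+0.75z$. Then $z+0.25\le z'\le1.45$. Suppose that (18) holds at $z'$. After division by $d^{-z/3-\eta}$, the five terms of (17) are at most $O(K)$ times $d$ raised to the powers

$$\frac z3+\eta-\frac12,\qquad\frac\eta2-\frac{1+z}{24},\qquad\eta-\frac12-\frac{2z}3,\qquad\eta-\frac1{20}-\frac{5z}{12},\qquad\frac\eta4-\frac1{40}-\frac z{24}.$$

Each power is below $-0.02$, so (18) holds at $z$. Any such $z$ reaches $[1.2,1.45]$ in at most five steps, which proves (18).

For $z>1.45$, monotonicity gives $\phi(z)\lesssim d^{-0.49}$. Choosing $z$ so that $d^{-z}E_*/H^2=|S|$ proves (15). ∎

## 5. The local minimizers of the strain criterion

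We can now describe all the local minimizers of (1).

**Theorem 5.1.** *Fix $q\ge p$, and assume (A1) and (A2). With probability tending to one as $n\to\infty$, the graph $G$ has both of the following properties.*

1. *If the measurements are exact, then $\Delta^*$ is the only second-order stationary point of $F_q\circ\tau$ on $\mathcal D$. In particular, it is the only local minimizer.*
2. *For every noise matrix satisfying (A3), every second-order stationary point of $F_p\circ\tau$ on $\mathcal D$, and every classical configuration $X\in\mathbb R^{n\times p}$ of that point,*
$$\min_{O^TO=I}\ \frac1{\sqrt n}\|XO-Y\|\le C\,\frac{\|N\|_{\rm op}}{n\rho},$$
*where $C$ depends only on $p,\zeta,\beta,\varepsilon$ and $b$.*

The proof occupies Sections 5.1–5.3. For the second part we set $q=p$.

Let $\Delta$ be second-order stationary. By the polar decomposition, we may multiply its classical configuration by an orthogonal matrix so that $X^TY_0$ is symmetric and positive semidefinite. Take $c$ from Lemma 3.1, and put $\nu=\|N\|_{\rm op}$. We show that, for a small constant $\theta>0$, the following three conditions cannot hold together:

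$$m>0,\qquad\nu\le\theta d\sqrt{m/n},\qquad(q=p\ \text{ or }\ N=0). \tag{19}$$

We need one bound on the noise. By (A3) and (G1), $|(N\hat Y)_i|\lesssim d$. Also $\|N\hat Y\|\lesssim\nu\sqrt n$. Hence (7) and (8) give

$$|\langle N,Q\rangle|+|\langle N,VV^T\rangle|\lesssim\nu m+d\sum|w_i|h_i+\nu\sqrt n\,|g|\lesssim(\nu+\sqrt d)m+\nu\sqrt{nE/d}. \tag{20}$$

Assume (19). There are two cases, separated by a small constant $\alpha\le\alpha_0$.

### 5.1. Case (a): $m\le\alpha n$

This case uses only the first-order conditions. Its implied constants do not depend on $\alpha$ or $\theta$.

Since $m>0$, (10) gives $E>0$. Put $H^2=\max(d,dE/m)$. Then (10) also gives

$$m_V\lesssim E/H,\qquad\rho m_V^2\lesssim\alpha E,\qquad m_4\lesssim E. \tag{21}$$

If $N\ne0$, then $q=p$, so $m=m_V$. In that event (10) gives $m\lesssim E/d$, and hence $H\gtrsim d$. Thus Lemma 4.2 applies with $E_*=E$, whether or not $N=0$. For the same reason, the left side of (20) is at most $(O(\theta)+o(1))E$.

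Let $L=YV^T+VY^T$. From (5),

$$\langle R,UU^T\rangle=0,\qquad\langle R,L+2VV^T\rangle=0,\qquad\langle R,ce^T\rangle=0.$$

Since $Z=L+VV^T+UU^T$, it follows that $\langle R,Q\rangle=-\langle R,VV^T\rangle$. Therefore

$$E\le|\langle Q,VV^T\rangle|+(O(\theta)+o(1))E. \tag{22}$$

It remains to show that $\langle Q,VV^T\rangle$ is small.

Let $S_t=\{i:|v_i|^2>t\}$. By (14), $|S_t|\lesssim r(S_t)/t^2$. Substituting this in (15) and solving for $r(S_t)$ gives

$$r(S_t)\lesssim d^{-3\eta/2}EH/t\qquad\text{for }0<t\le2Hd^{0.4}. \tag{23}$$

In this range the term $d^{-0.49}E$ is dominated by the right side. Next, (3) and (21) give

$$\sum_{i,j\notin S_t}A_{ij}|v_i|^2|v_j|^2\lesssim\rho m_V^2+Ktm_V\lesssim(\alpha+Kt/H)E. \tag{24}$$

Let $t_k=2^kHd^{-\eta}$, and let $k_*=O(\log d)$ be the first index with $t_{k_*}\ge Hd^{0.4}$. Partition $\Omega$ according to the value of $\max(|v_i|^2,|v_j|^2)$. On each part, bound $\sum|Q_{ij}||v_i||v_j|$ by Cauchy–Schwarz.

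- **Values at most $t_0$.** By (24), these contribute $O(E)(\alpha+Kd^{-\eta})^{1/2}$.
- **Values in $(t_{k-1},t_k]$, for $1\le k\le k_*$.** Each pair meets $S_{t_{k-1}}$, so the sum of $Q_{ij}^2$ is at most $2r(S_{t_{k-1}})$. By (23) and (24), each such part contributes $O(E)(d^{-\eta/2}+Kd^{-3\eta/2})^{1/2}$. Together they contribute $o(E)$.
- **Values above $t_{k_*}$.** Let $S=S_{t_{k_*}}$, so that $r(S)\lesssim d^{-0.4}E$. By (G2), (14) and (21),
$$\sum_{i\in S}\sum_jA_{ij}|v_i|^2|v_j|^2\lesssim\rho m_V^2+\sqrt{d\,r(S)\,m_4}\lesssim d^{0.3}E.$$
This part therefore contributes $O(d^{-0.05}E)$.

Now (22) reads $E\le(O(\sqrt\alpha+\theta)+o(1))E$. This is impossible if $\alpha$ and $\theta$ are small enough. Fix such an $\alpha$.

### 5.2. Case (b): $m>\alpha n$

Implied constants may now depend on $\alpha$, but not on $\theta$.

By (5), $\|R\|^2=\langle R,N-YY^T\rangle$. Hence $\|R\|\le\|N\|+\|(YY^T)_\Omega\|$, and so $E\lesssim nd$. Then (9) gives $m\lesssim n\sqrt d$ and $m_4\lesssim nd$.

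*Distant points are negligible.* Let $\gamma=0.001$ and $S=\{i:|w_i|^2>d^{1-\gamma}\}$. We claim that

$$\sum_{i\in S}|w_i|^2=o(m). \tag{25}$$

If $m\ge nd^{2\gamma}$, the sum is at most $d^{\gamma-1}m_4\lesssim nd^\gamma$, which suffices. Otherwise $|S|\le nd^{3\gamma-1}$, and Lemma 4.2 applies with $E_*=nd^{1+4\gamma}$ and $H^2=d^{2+4\gamma}$. It gives $r(S)\lesssim nd^{1+5\gamma-\eta}$. By (14), the sum in (25) is then $O(nd^{6\gamma-\eta})=o(n)$.

*Comparison with complete data.* Obtain $X'$, $Y'$ and $V'$ from $X$, $Y$ and $V$ by setting the rows in $S$ to zero. All these matrices have squared norm $O(m)$. By (25), each truncation removes squared norm $o(m)$. Put

$$Z'=X'X'^T-Y'Y'^T,\qquad L=YV^T+VY^T,\qquad L'=YV'^T+V'Y^T.$$

Then $\|Z-Z'\|+\|L-L'\|=o(m)$. By (G1), $\|(L-L')_\Omega\|^2=o(dm)=o(\rho m^2)$.

Each of $\|Z'_\Omega\|^2$ and $\|L'_\Omega\|^2$ is a signed sum of $O(1)$ terms $f^TAf'$, where $f$ and $f'$ are entrywise products of two coordinate columns. These vectors have $\ell_1$ norm $O(m)$ and $\ell_\infty$ norm $O(d^{1-\gamma})$. So (3) gives

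$$\|Z'_\Omega\|^2=\rho\|Z\|^2+o(\rho m^2),\qquad\|L_\Omega\|^2=\rho\|L\|^2+o(\rho m^2). \tag{26}$$

Entry $i$ of $Z'_\Omega e$ is $\langle x_i',(AX')_i\rangle-\langle y_i',(AY')_i\rangle$. Since $X$ and $Y$ are centered, $X'^Te$ and $Y'^Te$ have norm $o(\sqrt{nm})$. Splitting $A=\tilde A+\rho ee^T$, we get

$$|Z'_\Omega e|\lesssim d^{1-\gamma/2}\sqrt m+o(\rho m\sqrt n)=o(\rho m\sqrt n).$$

By (8), $\sum_{i\notin S}c_i^2\lesssim m^2/n$. Consequently

$$\langle Q,Z'\rangle=\|Z'_\Omega\|^2-2\sum_{i\notin S}c_i(Z'_\Omega e)_i=\|Z'_\Omega\|^2+o(\rho m^2),$$

and therefore

$$E\ge2\langle Q,Z'\rangle-\|Z'_\Omega\|^2=\rho\|Z\|^2+o(\rho m^2). \tag{27}$$

*The second-order condition.* Take $\dot X=W$ and $\dot c=2c$ in (6). The matrix inside the norm is $2Q-L_\Omega$, and it is orthogonal to $R$ by (5). It follows that

$$\langle R,WW^T\rangle=\langle R,Q-L_\Omega\rangle=-\langle R,Q\rangle$$

and that

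$$\|2Q-L_\Omega\|^2=\|L_\Omega\|^2-4E-4\langle N,2Q-L_\Omega\rangle.$$

Thus (6) becomes

$$6E\le\|L_\Omega\|^2-10\langle N,Q\rangle+4\langle N,L\rangle.$$

We have $|\langle N,L\rangle|\le2\nu\sqrt{nm}$. By (19) and (20), the two noise terms are at most $(O(\theta)+o(1))\rho m^2$. Using (26) and (27), we obtain

$$6\|Z\|^2\le\|L\|^2+(O(\theta)+o(1))m^2. \tag{28}$$

On the other hand, as in Ge et al. (2017), the condition $X^TY_0\succeq0$ gives

$$2\|Z\|^2-\|WW^T\|^2=\|X^TX-Y_0^TY_0\|^2+4\langle W^TW,X^TY_0\rangle\ge0.$$

Hence $\|Z\|^2\ge m^2/(2q)$. Since $L=Z-WW^T$, we also have $\|L\|^2\le(3+2\sqrt2)\|Z\|^2$. Because $3+2\sqrt2<6$, these two bounds contradict (28) when $\theta$ is small enough.

### 5.3. Combining the cases

We have shown that (19) is impossible for a suitable constant $\theta$. When $q=p$, this says that $\sqrt{m/n}\le\nu/(\theta d)$, which is the second part of the theorem.

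When $N=0$, it says that $m=0$, so $Z=0$. Then $\|R\|^2=-2c^TRe=0$, and the strain vanishes. Thus $\tau(\Delta)=XX^T=\tau(\Delta^*)$. Since $\tau$ is injective on hollow symmetric matrices, $\Delta=\Delta^*$. Conversely, $\Delta^*$ is a global minimizer. This proves the first part. ∎

### 5.4. Interpretation of the theorem

The sampling rate in Theorem 5.1 cannot be lowered, even by a constant factor.

**Corollary 5.1.** *Let the points be independent samples from a compactly supported distribution $\mu$ on $\mathbb R^p$, and let $G$ be independent of them. Let $\beta<1$ be the supremum of the masses that $\mu$ gives to hyperplanes. Fix $q\ge p$ and $\varepsilon\in(0,1)$, and suppose that the measurements are exact. Each of the following holds with probability tending to one.*

1. *If $n\rho\ge(1+\varepsilon)(\log n)/(1-\beta)$, then $\Delta^*$ is the only local minimizer of (1).*
2. *If $n\rho\le(1-\varepsilon)(\log n)/(1-\beta)$, then (1) has more than one global minimizer.*

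*Proof.* Choose $\beta'>\beta$ with $(1+\varepsilon)(1-\beta')>1-\beta$. By compactness, all sufficiently thin slabs have mass below $(\beta+\beta')/2$. Slabs form a Vapnik–Chervonenkis class, so their empirical masses converge uniformly. After centering and scaling, (A1) and (A2) therefore hold with $\beta'$ and a smaller $\varepsilon$. Theorem 5.1 gives the first part.

For the second part, choose a hyperplane whose mass is close enough to $\beta$. The $n'\asymp n$ points outside it induce a random graph with $n'\rho\le(1-\varepsilon/2)\log n'$. Such a graph has an isolated vertex with probability tending to one. Reflect that point in the hyperplane. This preserves every measured distance, but changes its distance to each other point outside the hyperplane. ∎

The theorem also covers measurements that are reported as bounds.

**Corollary 5.2.** *Assume (A1) and (A2). Let each measured entry vary in an interval of length at most $s\le1$ that contains its true value, and leave the other entries free. With probability tending to one, every local minimizer of $F_p\circ\tau$ on this set yields a classical configuration with root mean square error $O(s)$, up to a rigid motion.*

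*Proof.* A local minimizer remains one when its measured entries are frozen. The resulting noise satisfies $|N_{ij}|\le s/2$. By (G1), assumption (A3) holds and $\|N\|_{\rm op}\le5ds/2$. ∎

Random errors give a better rate. Suppose that they are independent of each other and of $G$, symmetrically distributed, and bounded by $s\le1$. Then $\|N\|_{\rm op}=O(s\sqrt{n\rho})$ with probability tending to one (Bandeira and van Handel, 2016, Corollary 3.12). For $q=p$, every local minimizer therefore has mean squared error $O(s^2/(n\rho))$.

Theorem 5.1 also clarifies the role of the negative curvature found by Lewis and Trosset (2006). With exact data, consider any stationary point other than $\Delta^*$ at which the strain is twice differentiable. There the Hessian has a negative eigenvalue even after restriction to the missing entries. Negative curvature thus provides a feasible way out of each such point.

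## 6. Comparison with the s-stress

For exact measurements, the s-stress is

$$\mathcal S(X)=\sum_{\{i,j\}\in G}\big(|x_i-x_j|^2-\delta^*_{ij}\big)^2,\qquad X\in\mathbb R^{n\times p}.$$

It equals $2\|Q\|^2$ when $c_i=Z_{ii}/2$. So the s-stress forces the diagonal of the residual to vanish, whereas the strain chooses the offsets optimally. To show that this difference matters, we adapt the reflected-point examples of Criscitiello et al. (2026) to random data.

**Proposition 6.1.** *Let $\mu$ be compactly supported, with mean zero, and let it give every hyperplane mass zero. Let its covariance $\Lambda$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, with $\lambda_{p-1}\ge3\lambda_p$ if $p>1$. Suppose that its support contains a point $\ell u$, where $u$ is a unit eigenvector for $\lambda_p$ and $\ell>\sqrt{8\lambda_p}$.*

*Sample the points and the graph as in Corollary 5.1, with $n\rho\ge(1+\varepsilon)\log n$. Then, with probability tending to one, $\mathcal S$ has at least a constant times $n$ pairwise noncongruent nonglobal local minimizers.*

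A sufficiently anisotropic Gaussian, conditioned on a large centered box aligned with its axes, is an example. On the same data the strain has exactly one local minimizer.

*Proof.* Moving point $i$ alone to $x$ produces s-stress $d\,\pi_i(x)$, where

$$\pi_i(x)=\frac1d\sum_{j:\{i,j\}\in G}\big(|x-y_j|^2-\delta^*_{ij}\big)^2.$$

By Chebyshev's and Markov's inequalities, all but $o(n)$ indices satisfy $\pi_i(x)=\pi(x;y_i)+o(1)$ uniformly on compact sets, where

$$\pi(x;y)=(|x|^2-|y|^2)^2+4(x-y)^T\Lambda(x-y).$$

Take $y=\ell u$. The derivative of $\pi(tu;y)$ is $4(t-\ell)(t^2+\ell t+2\lambda_p)$. Its smallest root $t_0$ is simple, satisfies $t_0<-\ell/2$, and is a local minimum along the axis. The transverse gradient and the mixed second derivatives vanish there. The transverse Hessian eigenvalues are

$$4(t_0^2-\ell^2)+8\lambda_k=8\lambda_k-8\lambda_p(1+\ell/|t_0|)>0,\qquad k<p.$$

So $t_0u$ is a strict local minimizer with positive value. Hence there is a closed ball $\mathcal B$ about $t_0u$ with the following property. For a positive fraction of the indices $i$, both $\min_{\mathcal B}\pi_i$ and $\min_{\partial\mathcal B}\pi_i-\min_{\mathcal B}\pi_i$ exceed a positive constant.

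Fix such an $i$. Let $\mathcal V$ consist of the matrices $V$ for which $v_i=0$, $V^Te=0$, $Y^TV$ is symmetric and $\|V\|\le1$. These conditions are unaffected by centering $Y$. So (10), with $q=p$, gives $\mathcal S(Y+V)\ge\kappa'd\|V\|^2$ on $\mathcal V$, for a constant $\kappa'>0$.

Let $\mathcal S(x,V)$ be the s-stress of $Y+V$ with row $i$ replaced by $x$. Comparing the edges at $i$ by Cauchy–Schwarz gives, on $\mathcal B\times\mathcal V$,

$$\mathcal S(x,V)\ge d\,\pi_i(x)+\kappa'd\|V\|^2-O(\sqrt d\,\|V\|)\ge d\,\pi_i(x)+\tfrac12\kappa'd\|V\|^2-O(1).$$

Since $\mathcal S(x,0)=d\,\pi_i(x)$, a minimizer over $\mathcal B\times\mathcal V$ has $x$ in the interior of $\mathcal B$ and $\|V\|=O(d^{-1/2})$. Procrustes alignment of the points $j\ne i$ is continuous there, and carries every nearby configuration into $\mathcal B\times\mathcal V$. So this is a local minimizer of $\mathcal S$, with positive value.

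In this configuration all distances not involving $i$ are correct up to $o(1)$. At least two distances involving $i$ have errors bounded away from zero. Different indices therefore give noncongruent configurations. ∎

## 7. Concluding remarks

For randomly sampled distances, Trosset's observation holds in a strong form. Under the hypotheses of Corollary 5.1, the strain is free of nonglobal minimizers from the sampling rate at which the problem first has a unique solution, up to a factor $1+\varepsilon$. The question about working in higher dimensions also has a definite answer in this setting. Extra dimensions are not needed, and any fixed number of them creates no new local minimizers.

The results have several limits. They are asymptotic, and the exponents in the proof are too small to say anything about a particular molecule. The dimension $q$ is fixed as $n$ grows, and the error bound for inexact data is proved only for $q=p$. The measured pairs are sampled uniformly, whereas physical measurements favor short distances.

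Finally, we have left the missing entries unconstrained, even in sign. If valid bounds are imposed on them, Theorem 5.1 shows that, with exact data, any nonglobal local minimizer must make one of those bounds active. We do not know which bounds can be imposed without creating such minimizers.
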